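\documentclass[aps, prx, reprint, 10pt]{revtex4-2}

\usepackage{amsmath, amssymb, amsthm, braket}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Constant-Memory Pauli Channel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Learning the eigenvalues of a Pauli channel is a basic step in characterizing quantum noise. Wang \emph{et al.} (arXiv:2509.07702) argued that a constant number of noiseless ancilla qubits and polynomially many measurements suffice, given ideal gates, resets, and exponentially many concatenated queries. They insert a quantum-walk hypothesis test, analyzed approximately, into an earlier framework of threshold search and online learning. We give short, rigorous and self-contained proofs of both the testing result and the learning result. Our walk rotates a qubit by $\pi$ times an empirical mean, so it never wraps around, and one second moment controls every signal strength. We then sample the channel's errors by inverting their cumulative distribution, which removes the need for search or online learning. Three ancillas and $O(n^2/\varepsilon^2)$ non-adaptive single-qubit measurements estimate all eigenvalues of an $n$-qubit Pauli channel to accuracy $\varepsilon$ with high probability, using $\mathrm{poly}(4^n,1/\varepsilon)$ queries. An adaptive variant uses $4^n\,\mathrm{poly}(n,1/\varepsilon)$ queries.
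\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Quantum memory can change the cost of learning a physical process by an exponential factor. The Pauli channel, a standard model of noise in quantum processors, is a clear example. With $n$ ancilla qubits, a Bell measurement reveals which error an $n$-qubit Pauli channel has applied, and $O(n/\varepsilon^2)$ such samples determine all its eigenvalues to accuracy $\varepsilon$~\cite{CZSJ}. With no ancilla, exponentially many measurements are necessary~\cite{CZSJ, COZHJ, CG}.

Between these extremes lie concatenated protocols, which make many queries before each measurement and carry a small memory from one query to the next. Chen and Gong~\cite{CG} achieved $\tilde O(n^2/\varepsilon^2)$ measurements with a memory logarithmic in $n$ at fixed accuracy, and asked whether constant memory is enough. Wang, Xiao, Li, Wu, and Chen~\cite{WXLWC} gave a positive answer. Their main result is a constant-memory test for the bias of a qubit, with one error probability constant and the other exponentially small. Small rotations drive a pointer qubit, which repeatedly overwrites a recorder qubit.

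That argument has two laborious parts. First, a strong signal carries the pointer around the Bloch sphere, and walks of many different lengths are used to counter the resulting periodicity. They are analyzed by Gaussian and Taylor approximations for weak signals, and by a numerically supported monotonicity claim for strong ones. Second, the passage from testing to learning requires an encoding measurement, a second amplification stage, and the threshold search and online learning theorems of Ref.~\cite{CG}.

In this work we replace both parts. For the test, we take $L$ steps of angle $\pi/L$ in every round. Periodicity then cannot arise, and the whole analysis is the single line~\eqref{eq:key}. Theorem~\ref{thm:test} recovers the memory, error and query bounds of Ref.~\cite{WXLWC} for all signal strengths. For learning, we observe that the cumulative distribution of the errors is linear in the eigenvalues, so the pointer can compare it with a random number. This simulates the Bell measurement, one output bit per circuit, and the eigenvalues are obtained by averaging (Theorem~\ref{thm:learn}). The only outside result needed is Hoeffding's inequality.

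The protocol of Theorem~\ref{thm:learn} fixes all its circuits in advance, but its query count is a large power of $4^n$. Appendix~\ref{app:queries}, which neither theorem needs, deals with query counts. It recovers the $O(n\log^2 n/\varepsilon^4)$-query subroutine that Ref.~\cite{WXLWC} supplies to Ref.~\cite{CG}, and gives a self-contained adaptive learner with $4^n\,\mathrm{poly}(n,1/\varepsilon)$ queries.

Several ingredients are borrowed. Aaronson and Drucker~\cite{AD} used a slowly rotated qubit to distinguish two known coin biases with constant advantage, and analyzed it through the second moment of its angle. A related use of a qubit appears in Ref.~\cite{GH}. Controlled overwriting comes from Ref.~\cite{CG}, and its combination with a repeatedly reset pointer from Ref.~\cite{WXLWC}. Our final estimator is that of Ref.~\cite{CZSJ}, and sampling by inversion is classical~\cite{Devroye}. What we add is the choice of walk that makes the analysis uniform in the signal, and the reduction of learning to sampling.

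\section{Problem Statement and Computational Resources}
\label{sec:problem}

We consider two tasks.
\begin{itemize}
\item \textbf{Hypothesis testing.} We receive, one at a time, independent copies of
\begin{equation*}
\rho_{\rm in}=(\tfrac12+\varepsilon^*)\ket0\!\bra0+(\tfrac12-\varepsilon^*)\ket1\!\bra1 .
\end{equation*}
For a given $\varepsilon>0$, one final measurement must decide between $H_0$: $\varepsilon^*=0$ and $H_1$: $\varepsilon\le|\varepsilon^*|\le1/2$. The probability of wrongly rejecting $H_0$ must be at most a constant $\alpha$, and that of wrongly accepting it at most $e^{-\gamma}$.

\item \textbf{Pauli channel learning.} Put $N=4^n$ and list the $n$-qubit Pauli operators as $P_0,\dots,P_{N-1}$. We may query $\Lambda(\rho)=\sum_x p_xP_x\rho P_x$, where $p$ is an unknown probability distribution. We must estimate every eigenvalue $\lambda_a$, defined by $\Lambda(P_a)=\lambda_aP_a$, to within $\varepsilon$.
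\end{itemize}
Let $\chi_a(x)=1$ if $P_a$ and $P_x$ commute, and $\chi_a(x)=-1$ otherwise. Since $\sum_a\chi_a(x)\chi_a(y)=N\delta_{xy}$, we have
\begin{equation}
\lambda_a=\sum_x p_x\chi_a(x),\qquad p_x=\frac1N\sum_a\chi_a(x)\lambda_a .
\label{eq:fourier}
\end{equation}

The resources are those of Ref.~\cite{WXLWC}: a constant number of noiseless ancillas, arbitrary error-free gates, measurement-free reset to $\ket0$, and serial independent queries. As there, the $n$ working qubits on which $\Lambda$ acts are not counted as ancillas, and classical computation outside the circuits is free. Each circuit ends in its only measurement. We call a protocol \emph{non-adaptive} if all its circuits are chosen, possibly at random, before any is run.

\section{Algorithmic Components}
\label{sec:components}

\subsection{Driving the Pointer}

Let $P$ be the pointer qubit and write $R_y(\theta)=e^{-i\theta\sigma_y/2}$.

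\begin{definition}[Drive]
A real random variable $\xi$ is a \emph{drive} if, for any chosen $\theta$, we can apply $R_y(\theta\xi)$ to $P$ without measurement, using a fresh independent copy of $\xi$ that is then discarded. One such application is a \emph{step}.
\end{definition}

In the testing task, we apply $e^{-i\theta\sigma_z\otimes\sigma_y/2}$ to a copy of $\rho_{\rm in}$ and $P$, and discard the copy. This realizes a $\pm1$-valued drive of mean $2\varepsilon^*$.

In the learning task, we prepare the working qubits in a $+1$ eigenstate $\rho_a$ of $P_a$, query $\Lambda$, apply $e^{-i\theta P_a\otimes\sigma_y/2}$, and reset the working qubits. The gate acts as $R_y(\pm\theta)$ on the $\pm1$ eigenspaces of $P_a$. One query therefore realizes a $\pm1$-valued drive $s_a$ with
\begin{equation}
\E s_a=\mathrm{Tr}[P_a\Lambda(\rho_a)]=\lambda_a .
\label{eq:sa}
\end{equation}

Angles about a common axis add. Hence any known affine combination of independent drives is again a drive, at no cost in memory.

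\subsection{Overwriting a Recorder}

To \emph{overwrite} a recorder qubit with a bit $b$, conditioned on a basis state of a control qubit, we prepare a scratch qubit in $\ket b$, apply a controlled swap, and reset the scratch qubit. The input register is idle between queries and supplies the scratch qubit.

We always reset a control after using it. The effect on the recorder is then classical: it is set to $\ket b$ with the probability of the specified control state, and is otherwise unchanged. We may thus treat recorders as ordinary random bits, although none is measured before the end.

\section{Algorithm and Performance Analysis}
\label{sec:test}

Algorithm~\ref{alg:test} tests whether a drive has mean zero. We say that a run \emph{survives} if the recorder $M_1$ ends in $\ket0$, and denote the probability of this by $S$.

\begin{algorithm}[H]
\caption{Testing the Mean of a Drive}
\label{alg:test}
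\begin{algorithmic}[1]
\Require A drive $\xi\in[-1,1]$; positive integers $m$ and $L$.
\Ensure The recorder qubit $M_1$.
\State Reset $P$ and $M_1$ to $\ket0$.
\For{round $1,\dots,m$}
\State Apply $L$ steps of $\xi$ with $\theta=\pi/L$.
\State Conditioned on $P$ being $\ket1$, overwrite $M_1$ with $1$.
\State Reset $P$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:survival}
For every drive $\xi\in[-1,1]$ with mean $\mu$,
\begin{equation}
1-\tfrac52\,m\,(\mu^2+1/L)\le S\le e^{-m\mu^2}.
\label{eq:survival}
\end{equation}
\end{lemma}

\begin{proof}
A round rotates $P$ by $\pi\bar\xi$, where $\bar\xi\in[-1,1]$ is the average of $L$ independent copies of $\xi$. It overwrites $M_1$ with probability $q=\E\sin^2(\pi\bar\xi/2)$. For $|t|\le1$ we have $|t|\le|\sin(\pi t/2)|\le\pi|t|/2$. Since $\bar\xi$ has mean $\mu$ and variance at most $1/L$,
\begin{equation}
\mu^2\le\E\bar\xi^2\le q\le\tfrac{\pi^2}{4}\E\bar\xi^2\le\tfrac52(\mu^2+1/L).
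\label{eq:key}
\end{equation}
The rounds are independent, so $S=(1-q)^m$, which lies between $1-mq$ and $e^{-mq}$.
\end{proof}

\begin{theorem}[Hypothesis testing]
\label{thm:test}
Let $0<\varepsilon\le1/2$, $\gamma\ge1$ and $0<\alpha<1$. With the resources of Sec.~\ref{sec:problem}, there is a test using two qubits besides the input qubit, $O(\gamma^2/(\alpha\varepsilon^4))$ copies of $\rho_{\rm in}$, and one measurement, that accepts $H_0$ with probability
\begin{enumerate}
\item at most $e^{-\gamma}$ whenever $\varepsilon\le|\varepsilon^*|\le1/2$;
\item at least $1-\alpha$ whenever $|\varepsilon^*|\le\varepsilon'$, for a threshold $\varepsilon'=\Theta(\varepsilon\sqrt{\alpha/\gamma})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:test} with $m=\lceil\gamma/(4\varepsilon^2)\rceil$ and $L=\lceil5m/\alpha\rceil$, and accept if measuring $M_1$ gives $0$. This uses $mL$ copies. Both claims are Eq.~\eqref{eq:survival} with $\mu=2\varepsilon^*$ and $\varepsilon'=1/(2\sqrt L)$.
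\end{proof}

For constant $\alpha$, this is the testing result of Ref.~\cite{WXLWC}, including its tolerance of small nonzero signals.

\section{Learning Pauli Channels}
\label{sec:learn}

By Eq.~\eqref{eq:fourier}, each eigenvalue is the mean of a sign under $p$, so it is enough to draw samples from $p$. For this we need to test the sign of a mean, which we do by trying its possible nonnegative values in turn. The result is written to a second recorder $M_2$.

\begin{lemma}
\label{lem:compare}
Let $\xi\in[-\frac12,\frac12]$ be a drive with mean $\mu$, let $b$ be a bit, and let $D\ge2$ be an integer. There is a circuit with ancillas $P,M_1,M_2$ and at most $D^9$ steps that either overwrites $M_2$ with $b$ or leaves it unchanged. It overwrites with probability at least $1-5/D$ if $\mu\ge0$, and at most $D^2e^{-D}$ if $\mu\le-1/D$.
\end{lemma}

\begin{proof}
For each multiple $v$ of $D^{-2}$ in $[0,\frac12]$, run Algorithm~\ref{alg:test} on $\xi-v$ with $m=D^3$ and $L=D^4$, and overwrite $M_2$ with $b$ conditioned on survival. There are at most $D^2$ runs. If $\mu\ge0$, some $v$ has $(\mu-v)^2\le1/L$, and by Eq.~\eqref{eq:survival} that run survives with probability at least $1-5/D$. If $\mu\le-1/D$, each run survives with probability at most $e^{-D}$.
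\end{proof}

\begin{theorem}[Pauli channel learning]
\label{thm:learn}
Let $n\ge1$ and $\varepsilon,\delta\in(0,1)$. With the resources of Sec.~\ref{sec:problem}, a randomized non-adaptive protocol with three ancillas estimates all eigenvalues of any $n$-qubit Pauli channel to within $\varepsilon$, with probability at least $1-\delta$. It makes
\begin{equation*}
2nK,\qquad K=\left\lceil 2\varepsilon^{-2}\ln(4^{n+1}/\delta)\right\rceil,
\end{equation*}
single-qubit measurements and $\mathrm{poly}(4^n,1/\varepsilon,1/\delta)$ queries.
\end{theorem}

\begin{proof}
\emph{Sampling by inversion.} For $0\le x<N$ and $u\in[0,1)$, define
\begin{equation*}
F(x)=\sum_{y<x}p_y,\qquad x(u)=\max\{x:F(x)\le u\}.
\end{equation*}
The set of $u$ with $x(u)=x$ is an interval of length $p_x$. Draw $u_1,\dots,u_K$ independently and uniformly, so that the $x(u_k)$ are independent samples from $p$, and put
\begin{equation}
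\hat\lambda_a=\frac1K\sum_{k=1}^K\chi_a(x(u_k)).
\label{eq:estimator}
\end{equation}
Hoeffding's inequality~\cite{Hoeffding} states that an average of $K$ independent variables in $[-1,1]$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-K\varepsilon^2/2}$. Hence all $N$ estimates are accurate except with probability $\delta/2$. It remains to find the $2n$ binary digits of each $x(u_k)$.

\emph{Reading one digit.} By Eq.~\eqref{eq:fourier}, $F(x)=\sum_ac_a(x)\lambda_a$ with the known coefficients $c_a(x)=N^{-1}\sum_{y<x}\chi_a(y)$. These satisfy $\sum_a|c_a(x)|\le x\le N-1$. By Eq.~\eqref{eq:sa},
\begin{equation}
\xi_x=\frac1{2N}\Bigl(u-\sum_ac_a(x)s_a\Bigr)
\end{equation}
is therefore a drive in $[-\frac12,\frac12]$ with mean $\mu_x=(u-F(x))/(2N)$. In particular, $x(u)$ is the last $x$ with $\mu_x\ge0$.

To read digit $j$ of $x(u)$, apply Lemma~\ref{lem:compare} for $x=0,1,\dots,N-1$ in this order, with drive $\xi_x$ and with $b$ equal to digit $j$ of $x$. Then measure $M_2$. The outcome is correct provided that $x(u)$ overwrites $M_2$ and no later $x$ does.

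\emph{Error and cost.} For each $x$, the event $-1/D<\mu_x<0$ confines $u$ to an interval of length $2N/D$. Outside these $N$ intervals, every $x>x(u)$ has $\mu_x\le-1/D$. For uniform $u$, the digit is thus wrong with probability at most
\begin{equation*}
\frac{2N^2}{D}+\frac5D+ND^2e^{-D}\le\frac{4N^2}{D},
\end{equation*}
where we used $e^D\ge D^3/6$ and $N\ge4$. With $D=\lceil16nKN^2/\delta\rceil$, all $2nK$ digits are correct except with probability $\delta/2$. Each circuit is determined by $u_k$ and $j$, so the protocol is non-adaptive. A step of $\xi_x$ costs $N$ queries, so each circuit makes at most $N^2D^9$ queries.
\end{proof}

For constant $\delta$, and even for $\delta=2^{-n}$, the number of measurements is $O(n^2/\varepsilon^2)$. This is the measurement bound that Ref.~\cite{WXLWC} inherits from Ref.~\cite{CG}, with the logarithmic factors removed.

\section{Discussion and Outlook}
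\label{sec:outlook}

The proof gives a direct explanation of why constant memory suffices. One qubit can accumulate any linear function of the eigenvalues, and comparisons of such functions reproduce the samples that $n$ Bell pairs would have provided. Only the pointer has to be coherent, since both recorders hold classical bits.

The savings concern memory and measurements only. With $k$ ancillas, $\Omega(2^{(n-k)/3})$ queries are necessary at constant accuracy~\cite{CG}, so some exponential cost is unavoidable. Our parameters were chosen for brevity and give $N^{20}\,\mathrm{poly}(n,1/\varepsilon,1/\delta)$ queries in Theorem~\ref{thm:learn}. Proposition~\ref{prop:adaptive} lowers the power of $N$ to one by letting circuits depend on earlier outcomes. We leave open whether a non-adaptive protocol with the same memory and measurement bounds can do so, and how much noise in the ancillas can be tolerated.

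\appendix

\section{Query Counts for Learning Pauli Channels}
\label{app:queries}

\subsection{The Double-Stage Subroutine}

Reference~\cite{WXLWC} enters the framework of Ref.~\cite{CG} through a subroutine that checks one hypothesized eigenvalue. The double-loop construction of those papers, applied to Lemma~\ref{lem:survival}, gives this subroutine with the same query count and inner threshold. The detection probability improves from about $e^{-3}$ to $1/2$.

\begin{corollary}
\label{cor:double}
Let $n\ge2$, $\varepsilon\in(0,1)$ and $\hat\lambda_a\in[-1,1]$. A measurement-free circuit with three ancillas and $O(n\log^2n/\varepsilon^4)$ queries leaves $M_2$ in $\ket0$ with probability at least $1/2$ if $|\lambda_a-\hat\lambda_a|\ge\varepsilon$, and at most $8^{-n}$ if $|\lambda_a-\hat\lambda_a|\le\varepsilon'$, for a threshold $\varepsilon'=\Theta(\varepsilon/\sqrt{\log n})$.
\end{corollary}

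\begin{proof}
Take $m=\lceil4\varepsilon^{-2}\ln(6n)\rceil$, $L=10m$ and $\varepsilon'=2/\sqrt L$. Reset $M_2$ and perform $3n$ runs of Algorithm~\ref{alg:test} on $(s_a-\hat\lambda_a)/2$, overwriting $M_2$ with $1$ whenever a run survives. By Eq.~\eqref{eq:survival}, $S\le1/(6n)$ in the first case and $S\ge1/2$ in the second. The probability in question is $(1-S)^{3n}$, and the number of queries is $3nmL$.
\end{proof}

Run this circuit for every $a$, and set a fourth ancilla whenever $M_2$ ends in $\ket0$. It is set with probability at least $1/2$ if some deviation reaches $\varepsilon$, and at most $2^{-n}$ if none exceeds $\varepsilon'$. This is the global test in Appendix~B of Ref.~\cite{WXLWC}.

\subsection{An Adaptive Learner}

Lemma~\ref{lem:compare} also gives a short version of the search-and-update strategy of Ref.~\cite{CG}. We use bisection with decreasing thresholds, as in Aaronson's shadow tomography~\cite{Aaronson}, and the standard multiplicative weights update~\cite{AHK}.

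\begin{proposition}
\label{prop:adaptive}
If adaptivity is allowed, the estimation task of Theorem~\ref{thm:learn} can be solved with three ancillas, $O(n^2/\varepsilon^2)$ single-qubit measurements, and $4^n\,\mathrm{poly}(n,1/\varepsilon,1/\delta)$ queries.
\end{proposition}

\begin{proof}
Put $T=(2n+2)(\lfloor8\varepsilon^{-2}\ln N\rfloor+1)$, $D=\lceil10T/\delta\rceil$ and $g=6/D$, so that $(2n+2)g\le\varepsilon/2$. Maintain a distribution $\hat p$, initially uniform, with eigenvalues $\hat\lambda_a$. For each of the $2^{2n+1}$ pairs $(a,z)$ with $z=\pm1$, let $d_{a,z}=z(\lambda_a-\hat\lambda_a)$. Write $d(B)$ for the maximum of $d_{a,z}$ over a set $B$ of pairs.

\emph{Probing.} To probe $B$ at a level $\tau\in[0,1]$, reset $M_2$, apply Lemma~\ref{lem:compare} with $b=1$ to $[z(s_a-\hat\lambda_a)-\tau]/6$ for every $(a,z)\in B$, and measure $M_2$. Call the probe correct if it returns $0$ with $d(B)<\tau$, or $1$ with $d(B)>\tau-g$. Since $D\ge\max(20,2\ln N)$, we have $e^D\ge ND^3$, and a probe is incorrect with probability at most $5/D+2ND^2e^{-D}\le7/D$. We allow at most $T$ probes. They use at most $2NTD^9$ queries, and all are correct with probability at least $1-\delta$. Assume that they are.

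\emph{Searching.} Probe the set of all pairs at level $\varepsilon$. On outcome $0$, output $\hat\lambda$, which is then accurate. Otherwise, for $j=1,\dots,2n+1$, probe one half of the current set at level $\varepsilon-jg$. Keep that half on outcome $1$ and the other half on outcome $0$. By induction, the set kept at stage $j$ has $d(B)>\varepsilon-(j+1)g$. We end with a single pair satisfying $d_{a,z}>\varepsilon/2$.

\emph{Updating.} With $\eta=\varepsilon/2$, replace $\hat p_x$ by $\hat p_xe^{\eta z\chi_a(x)}/Z$, where $Z$ normalizes, and search again. Hoeffding's lemma~\cite{Hoeffding} states that $\ln\E e^{\eta W}\le\eta\E W+\eta^2/2$ for $W\in[-1,1]$. The relative entropy $\sum_xp_x\ln(p_x/\hat p_x)$ therefore falls by
\begin{equation*}
\eta z\lambda_a-\ln Z\ge\eta d_{a,z}-\eta^2/2\ge\varepsilon^2/8 .
\end{equation*}
It is initially at most $\ln N$ and is never negative. There are thus at most $8\varepsilon^{-2}\ln N$ updates, and the protocol stops within $T$ probes.
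\end{proof}

\begin{thebibliography}{99}

\bibitem{CZSJ} S. Chen, S. Zhou, A. Seif, and L. Jiang, Quantum advantages for Pauli channel estimation, Phys. Rev. A \textbf{105}, 032435 (2022), arXiv:2108.08488.

\bibitem{COZHJ} S. Chen, C. Oh, S. Zhou, H.-Y. Huang, and L. Jiang, Tight bounds on Pauli channel learning without entanglement, Phys. Rev. Lett. \textbf{132}, 180805 (2024), arXiv:2309.13461.

\bibitem{CG} S. Chen and W. Gong, Efficient Pauli channel estimation with logarithmic quantum memory, PRX Quantum \textbf{6}, 020323 (2025), arXiv:2309.14326.

\bibitem{WXLWC} Y.-Z. Wang, Y.-R. Xiao, M.-Y. Li, S. Wu, and Z.-B. Chen, Weakly-driven quantum walks for memory-constrained Pauli channel learning, arXiv:2509.07702 (2025).

\bibitem{AD} S. Aaronson and A. Drucker, Advice coins for classical and quantum computation, in \emph{Proc. ICALP 2011}, pp. 61--72, arXiv:1101.5355.

\bibitem{GH} E. F. Galv\~ao and L. Hardy, Substituting a qubit for an arbitrarily large number of classical bits, Phys. Rev. Lett. \textbf{90}, 087902 (2003), arXiv:quant-ph/0110166.

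\bibitem{Devroye} L. Devroye, \emph{Non-Uniform Random Variate Generation} (Springer, New York, 1986), Chap.~II.

\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. \textbf{58}, 13 (1963).

\bibitem{Aaronson} S. Aaronson, Shadow tomography of quantum states, in \emph{Proc. STOC 2018}, pp. 325--338, arXiv:1711.01053.

\bibitem{AHK} S. Arora, E. Hazan, and S. Kale, The multiplicative weights update method: a meta-algorithm and applications, Theory Comput. \textbf{8}, 121 (2012).

\end{thebibliography}

\end{document}
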